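# How many judges per context? Minimax limits of context-dependent agent evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

When voters disagree, the best agents for a context (e.g., a prompt) are described by the Nash equilibrium of a preference game. Existing exploitability guarantees for learning this equilibrium rely on regressing the payoff matrix on the context. We determine what is possible when only the equilibrium is simple. Suppose that $J$ judges rank $K\ge4$ agents at each of $n$ contexts, that the equilibrium lies in a class of $2^d$ policies, and that payoffs are otherwise arbitrary. We prove that the minimax exploitability is, up to universal constants,

$$\min\Big\{1,\ \frac dn+\frac{\log^2K}{J^2}+\frac{\log^2K}{\sqrt J\,\log^{3/2}(Kn/d)}\Big\}.$$

Thus, more contexts cannot replace more judges. With unlimited contexts, exploitability $\varepsilon$ takes $\Theta(\log K/\sqrt\varepsilon)$ judges per context, whether they report full rankings or single comparisons. If the class need not contain the equilibrium, competing with its best policy takes $\Theta(\sqrt K/\varepsilon)$ pairwise comparisons per context. If equilibria are unique and well conditioned, two judges suffice and one does not.

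## 1 Introduction

Leaderboards and model routers increasingly aim to name the best agents for each prompt. Majority preferences can be cyclic, so a natural target is the equilibrium of the preference game at that prompt. Ma et al. [1] recently proposed learning this context-to-equilibrium mapping from logged feedback with a Neyman-orthogonal loss.

The appeal of orthogonal learning is that a simple target can be learned even when the rest of the distribution is complicated [2]. The guarantee in [1] does not settle whether this holds for equilibria. It contains the term $K^2e_A^2/\kappa$, where $e_A$ is the error of regressing the *entire payoff matrix* on the context and $\kappa$ is the regularization strength. It is therefore uninformative if payoffs are hard to predict, or if $\kappa\to0$. Averaging votes within a context is rarely an alternative: the LMArena sample in [1] has 17,480 comparisons on 17,296 prompts.

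In this paper, we ask **how many judges per context are needed to learn the equilibrium without a payoff model**. Under Bradley–Terry preferences, one judge is enough (Section 5.1). We show that, for general preferences, no fixed number is enough, and we find the optimal trade-off between judges and contexts.

We make three **contributions**. **(i)** We determine the minimax exploitability up to universal constants, jointly in the numbers of contexts, judges, agents, and policies. It is attained by a new *debiased Chebyshev loss*. **(ii)** We determine the error that remains with unlimited contexts, both for realizable classes and, under pairwise feedback, for misspecified classes. **(iii)** We show that exactly two judges are needed when equilibria are unique and well conditioned.

## 2 Related work

**Contextual equilibrium learning:** Equilibria of preference games are known as maximal lotteries [3] and have been used for global agent evaluation [4]. Dudík et al. [5] learn a contextual version without a payoff model, but only against opponents from the policy class. Guarantees against unrestricted opponents assume a well-specified payoff class [6, 7] or an accurate payoff regression [1]. We allow unrestricted opponents and assume neither (Table 1).

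**Repeated judgments:** Losses that use several labels per input are studied in [8]. Gemp et al. [9] use two independent samples to obtain an unbiased loss for fully mixed equilibria of a fixed game. Our two-judge learner borrows this double sampling and handles unknown, context-dependent supports. For comparing binary classifiers on a budget, one label per example is optimal [10]. Equilibria behave differently.

**Polynomial methods:** Combining polynomial approximation with moment matching goes back to [11], and it gives sharp rates for populations of binomial parameters [12]. Technically closest is Carpentier et al. [13], who estimate the smallest of many Gaussian means. One-sided Chebyshev tests, the corresponding priors, and a rate of the form $\log^2/\log^{3/2}$ all appear there. We develop these ideas for bounded votes of unknown distribution, where the number of judges caps the degree, and we realize the priors by populations of voters. For misspecified classes, we use tools from quantum query complexity [14, 15].

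**Table 1:** Judges per context needed for small (excess) exploitability $\varepsilon$.

| Assumption | Contexts | Judges |
|---|---|---|
| Learnable payoff matrix [1, 6, 7] | polynomial | $1$ |
| Realizable, well conditioned (**Theorem 3**) | polynomial | $2$ |
| Realizable, any menus (**Theorem 2**) | unlimited | $\Theta(\log K/\sqrt\varepsilon)$ |
| Realizable, full rankings (**Theorem 1**) | $n\gtrsim d/\varepsilon$ | $\Theta\big(\frac{\log K}{\sqrt\varepsilon}+\frac{\log^4K}{\varepsilon^2\log^3(Kn/d)}\big)$ |
| None, pairwise menus (**Theorem 2**) | unlimited | $\Theta(\sqrt K/\varepsilon)$ |

## 3 Preliminaries

**Preference game:** A *population* is a distribution over rankings of $K$ agents, with ties allowed. A ranking gives verdicts $Z_{jk}=\mathbf 1\{j\succ k\}-\mathbf 1\{k\succ j\}$, and the payoff matrix is $A=\mathbb E Z=-A^\top$. The *gap* of a lottery $p\in\Delta_K$ is

$$G(p;A)=\max_{q\in\Delta_K}q^\top Ap=\max_j\,(Ap)_j\in[0,1].$$

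The lottery is an *equilibrium* if its gap is zero, that is, if $Ap\le0$. For a convex regularizer $\Omega$, the regularized gap is $G_\Omega(p;A)=\max_q\{q^\top Ap+\Omega(p)-\Omega(q)\}$. Its zeros are the regularized equilibria.

**Notation:** The symbols $\lesssim$ and $\asymp$ hide universal constants. We write $u_+=\max\{u,0\}$ and $\bar z$ for the average of a vector $z$. The Chebyshev polynomial of degree $D$ is $T_D$. We identify an agent with the lottery that always selects it.

## 4 Context-dependent evaluation from repeated judgments

**Setting:** An *instance* consists of a law for the context $X\in[0,1]$ and a population for each context, with payoff matrix $A(x)$. We assume only measurability in $x$. Our upper bounds hold on any context space.

- *Judges:* We draw $n$ independent contexts. At each, we draw $J$ independent judges from its population.
- *Menus:* Each judge sees a random subset of agents and reports their ranking of it. Given $X$, the menus are i.i.d. and independent of the rankings.
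- *Design:* The law of the menu given $X$ is the *design*, which is known unless stated otherwise. A menu contains the pair $\{j,k\}$ with probability $e_{jk}(X)\ge\underline e>0$. The design is *complete* if menus contain all agents, so that $\underline e=1$. It is *pairwise* if menus have size two.

**Pseudo-outcomes:** Let $S_{t,jk}$ indicate that judge $t$ sees $j$ and $k$. For a policy $\pi:[0,1]\to\Delta_K$, set $\Gamma_{t,jj}=0$ and

$$\Gamma_{t,jk}=S_{t,jk}Z_{t,jk}/e_{jk}(X),\qquad W^\pi_{jt}=(\Gamma_t\,\pi(X))_j,\qquad W_j^\pi=(W^\pi_{j1},\dots,W^\pi_{jJ}).$$

Given $X$, the entries of $W_j^\pi$ are independent, are bounded by $1/\underline e$, and have mean $v_j^\pi(X)=(A(X)\pi(X))_j$.

**Target:** The exploitability of a policy is $\operatorname{Expl}(\pi)=\mathbb E_X G(\pi(X);A(X))$. We are given a class $\Pi$ of at most $2^d$ policies, for an integer $1\le d\le n$, and we write $N=n/d$. An instance is *realizable* if some $\pi^\star\in\Pi$ has $\operatorname{Expl}(\pi^\star)=0$.

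**Definition 1 (Minimax exploitability).** For a fixed design, let

$$R_n=\sup_{\Pi}\ \inf_{\widehat\pi}\ \sup_{\text{realizable instances}}\mathbb E\operatorname{Expl}(\widehat\pi),$$

$$R_n^{\rm ag}=\sup_\Pi\ \inf_{\widehat\pi}\ \sup_{\text{all instances}}\Big\{\mathbb E\operatorname{Expl}(\widehat\pi)-\min_{\pi\in\Pi}\operatorname{Expl}(\pi)\Big\}.$$

Learners may randomize and may output policies outside $\Pi$. Both quantities are nonincreasing in $n$.

## 5 Equilibrium learning without a payoff model

**Overview:** Our learner has two stages. In Stage ①, we replace the gap by a polynomial score and estimate it within each context. In Stage ②, we minimize the average score over $\Pi$. We first explain why simpler learners fall short.

### 5.1 Why the natural learners are insufficient

**Restricted opponents.** One judge suffices to estimate $\max_{q\in\Pi}\mathbb E[q^\top A\pi]$ uniformly over $\pi\in\Pi$. Under realizable Bradley–Terry preferences, this quantity equals $\operatorname{Expl}(\pi)$. Indeed, $\pi^\star$ plays only top-scoring agents, which are best responses to every lottery. In general, the best response need not belong to $\Pi$.

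**Plug-in gap.** The statistic $\max_j\overline{W_j^\pi}$ allows any opponent. However, its mean can be of order $\sqrt{\log K/J}$ at an exact equilibrium, even under the complete design. Averaging over contexts does not reduce this bias.

**Key idea: a one-sided score.** Under realizability, we need not approximate the gap. It is enough to have a score that is bounded on nonpositive payoffs and grows quickly on positive ones. With $J$ judges, any polynomial of degree at most $J$ can be estimated without bias. This suggests a Chebyshev polynomial.

### 5.2 Stage ①: Debiased Chebyshev score

**Definition 2 (Debiased Chebyshev score).** For an integer $1\le D\le J$, let $\Psi(v)=2+T_D(1+2v)$. For $z\in\mathbb R^J$, define

$$U(z)=\underbrace{\Psi(\bar z)}_{\text{plug-in term}}+\underbrace{\sum_{r=1}^D\frac{\Psi^{(r)}(\bar z)}{r!}\binom Jr^{-1}\sum_{|I|=r}\prod_{t\in I}(z_t-\bar z)}_{\text{bias corrections}},\tag{1}$$

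where $I\subseteq\{1,\dots,J\}$. For $L\ge1$, set $\tau=12\sqrt{L/J}$ and $M=e^{72L}$. The truncated score is $\phi(z)=U(z)$ if $\bar z\le\tau$, and $\phi(z)=M$ otherwise.

**Proposition 1 (Properties of the score).** *Let $z_1,\dots,z_J$ be independent with common mean $v$. Then $\mathbb EU(z)=\Psi(v)$. If also $z\in[-1,1]^J$ and $D\le J^{1/4}L^{3/4}$, then:*

1. *$|\phi(z)|\le M$;*
2. *$\mathbb E\phi(z)\le5$ if $v\le0$;*
3. *$\mathbb E\phi(z)\ge\frac12\exp\big(D\sqrt{\min\{v_+,\tau\}}\big)$ for every $v$.*

*Proof.* See Appendix A.1. ∎

### 5.3 Stage ②: Equilibrium learning

**Definition 3 (Debiased Chebyshev loss).** Let $L=\min\{J,\frac1{144}\log N\}$. If $L\ge\log K$, set $D=\lfloor J^{1/4}L^{3/4}\rfloor$ and

$$\ell_\pi=f_\pi+D^{-2}g_\pi,\qquad f_\pi=\Big(\max_j\overline{W^\pi_j}-\tau\Big)_+,\qquad g_\pi=\frac1K\sum_{j=1}^K\phi(W_j^\pi).$$

If $L<\log K$, use $\ell_\pi=f_\pi$ with $\tau=0$. The learner $\widehat\pi$ minimizes the sample average of $\ell_\pi$ over $\Pi$.

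The term $f_\pi$ detects violations that are visible within one context. The term $g_\pi$ detects smaller violations by pooling evidence across contexts.

### 5.4 Theoretical guarantees

**Theorem 1 (Minimax rate).** *Under the complete design, for all $K\ge4$, $J\ge1$, and $n\ge d\ge1$,*

$$R_n\asymp\mathcal E(N,J,K):=\min\Big\{1,\ \frac1N+\frac{\log^2K}{J^2}+\frac{\log^2K}{\sqrt J\,\log^{3/2}(KN)}\Big\}.$$

*The learner of Definition 3 attains the upper bound. The lower bound holds for every design, even if all voters have strict rankings.*

*Proof.* See Appendices A.2–A.4. ∎

In particular, if $N$ is polynomial in $K/\varepsilon$, then nearly $\varepsilon^{-2}$ judges per context are necessary.

**Remark 1.** The lower bound persists if every context has a strict Condorcet winner. It also holds for the regularized equilibrium and gap with $\Omega=\frac\kappa2\|\cdot\|_2^2$, once $\kappa$ is small enough in terms of $(N,J,K)$. Both claims are proved in Appendix A.4. Hence the payoff regression term in [1] cannot be replaced by a bound that depends only on $\Pi$, $K$, $J$, and $n$ and vanishes as $n\to\infty$.

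**Theorem 2 (Error with unlimited contexts).**

1. *For every design and $K\ge4$, we have $\lim_{n}R_n\asymp\min\{1,\log^2K/J^2\}$.*
2. *For every pairwise design and $K\ge8$, we have $\lim_{n}R^{\rm ag}_n\asymp\min\{1,\sqrt K/J\}$.*

*Proof.* See Appendix A.5. ∎

By part 1, a full ranking is worth no more than a single comparison in this limit, up to constants. By part 2, dropping realizability raises the dependence on $K$ from $\log K$ to $\sqrt K$. At fixed accuracy, this is still too few comparisons for most agents to appear at any given context.

The hard instances for Theorem 1 are degenerate or nearly so. We now exclude this. If $A$ has a unique equilibrium $p^\star$, let $\chi(A)$ be the least constant such that

$$\|p-p^\star\|_1^2\le\chi(A)\sum_jp_j^\star(Ap)_j^2\quad\text{for all }p\in\Delta_K.$$

Otherwise, set $\chi(A)=\infty$. With $P_n$ denoting the sample average, define

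$$\widetilde\pi\in\arg\min_{\pi\in\Pi}\max_{q\in\Pi}P_n\Big[\sum_jq_j(X)\,W_{j1}^\pi\,(1+W^\pi_{j2})\Big].\tag{2}$$

**Theorem 3 (Two judges are necessary and sufficient).** *Let $K\ge3$. Then $\chi(A)<\infty$ whenever $A$ has a unique equilibrium. Moreover, for every design:*

1. *If $J\ge2$, the instance is realizable, and $\mathbb E\chi(A(X))\le\bar\chi$, then*
$$\mathbb E\operatorname{Expl}(\widetilde\pi)\le\mathbb E\|\widetilde\pi(X)-\pi^\star(X)\|_1\lesssim\underline e^{-1}\bar\chi^{1/2}N^{-1/4}.$$
2. *If $J=1$, there are $\bar\chi<\infty$ and $c>0$, depending only on $K$, such that the minimax exploitability over these instances is at least $c$ for all $n$.*

*Proof.* See Appendix A.6. ∎

For example, suppose each population consists of a fixed odd number of equally weighted voters with strict rankings. Then equilibria are unique [16] and only finitely many matrices occur, so $\chi$ is bounded.

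Finally, our loss accommodates regularization and unknown propensities. Given nuisance estimates $|\widehat\mu_{jk}|\le1$ and $\widehat e_{jk}\ge\underline e$ from an independent sample, we follow [1] and use the doubly robust pseudo-outcome $\Gamma_{t,jk}=\widehat\mu_{jk}+S_{t,jk}(Z_{t,jk}-\widehat\mu_{jk})/\widehat e_{jk}$.

**Corollary 1 (Estimated nuisances and regularization).** *Let $K\ge4$. Let $\Omega$ be convex and differentiable with $\|\nabla\Omega\|_\infty\le1$ on $\Delta_K$, and let $\Pi$ contain a regularized equilibrium policy. Suppose that $|(\widehat\mu_{jk}-A_{jk})(1-e_{jk}/\widehat e_{jk})|\le b$ everywhere, for a known $b\le1$. Then Definition 3, applied to shifted and rescaled pseudo-outcomes, gives*

$$\mathbb E\,G_\Omega(\widehat\pi(X);A(X))\lesssim\underline e^{-1}\mathcal E(N,J,K)+b.$$

*Proof.* See Appendix A.2. ∎

This bound contains neither $e_A$ nor $1/\kappa$.

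**Conclusion.** Without a payoff model, the number of judges per context limits the accuracy of contextual evaluation. A second independent judgment removes this limit for well-conditioned games, whereas no fixed number does so in general. Our results are worst-case and information-theoretic: the learners search over $\Pi$, and the constants are large. We leave open the sharp finite-$n$ rate for pairwise designs and the limit of $R_n^{\rm ag}$ for the complete design.

## References

[1] H. Ma, S. Feuerriegel, J. Li, Y. Li, F. Xu, Z. Zang. Context-dependent agent evaluation with orthogonal equilibrium learning. arXiv:2609.31897, 2026.

[2] D. Foster, V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.*, 2023.

[3] P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.*, 1984.

[4] M. Lanctot et al. Evaluating agents using social choice theory. arXiv:2312.03121, 2023.

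[5] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

[6] A. Saha, A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. *ALT*, 2022.

[7] Y. Zhang, C. Chen, N. Jiang. Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.

[8] S. Casalaina-Martin, R. Frongillo, T. Morgan, B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

[9] I. Gemp, L. Marris, G. Piliouras. Approximating Nash equilibria in normal-form games via stochastic optimization. *ICLR*, 2024.

[10] F. Dorner, M. Hardt. Don't label twice: Quantity beats quality when comparing binary classifiers on a budget. *ICML*, 2024.

[11] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[12] R. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

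[13] A. Carpentier, S. Delattre, E. Roquain, N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.*, 2021.

[14] P. Høyer, M. Mosca, R. de Wolf. Quantum search on bounded-error inputs. *ICALP*, 2003.

[15] S. Ben-David, A. Bouland, A. Garg, R. Kothari. Classical lower bounds from quantum upper bounds. *FOCS*, 2018.

[16] G. Laffond, J.-F. Laslier, M. Le Breton. A theorem on symmetric two-player zero-sum games. *J. Econ. Theory*, 1997.

[17] T. Rivlin. *Chebyshev Polynomials*. Wiley, 1990.

[18] P. Gopalan, A. Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory Comput.*, 2020.

[19] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

[20] A. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, 1956.

[21] A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

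## Appendix A: Proofs

**Notation and conventions.** We write $h=\log K$ and $P$ for expectation over a fresh observation. By Hoeffding's lemma, an average of $J$ independent variables in $[-1,1]$ exceeds its mean by $u$ with probability at most $e^{-Ju^2/2}$. The expected maximum of $k$ such centered averages is at most $\sqrt{2\log k/J}$.

### A.1 Proof of Proposition 1

For $v\in[0,1]$, we have $T_D(1+2v)=\cosh(2D\operatorname{arsinh}\sqrt v)$ and $\operatorname{arsinh}\sqrt v\ge\sqrt v/2$. Also, $|T_D|\le1$ on $[-1,1]$. Hence

$$\Psi\le3\ \text{ on }[-1,0],\qquad\Psi(v)\ge\tfrac12+\tfrac12e^{D\sqrt{v_+}}\ \text{ on }[-1,1].\tag{3}$$

**Unbiasedness.** Replace $\bar z$ in (1) by a constant $c$. The result is symmetric and multi-affine in $z$, and it equals $\Psi(v)$ at $(v,\dots,v)$ by Taylor's formula. A symmetric multi-affine polynomial is a combination of elementary symmetric polynomials, so its values on the diagonal determine it. The expression therefore does not depend on $c$ and equals $U$. Independence gives $\mathbb EU(z)=U(v,\dots,v)=\Psi(v)$.

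**A pointwise bound.** We claim that

$$|U(z)|\le\exp\big(11L+J\bar z_+^2/16\big)\quad\text{on }[-1,1]^J.\tag{4}$$

We first bound the symmetric sums (cf. [18]). Put $u_t=z_t-\bar z$, so that $\sum u_t=0$ and $\sum u_t^2\le J$. For complex $\zeta$,

$$\prod_t|1+\zeta u_t|^2=\prod_t\big(1+2u_t\operatorname{Re}\zeta+|\zeta|^2u_t^2\big)\le e^{J|\zeta|^2}.$$

Cauchy's estimate at radius $\sqrt{r/J}$ and $\binom Jr\ge(J/r)^r$ give

$$\binom Jr^{-1}\Big|\sum_{|I|=r}\prod_{t\in I}u_t\Big|\le(er/J)^{r/2}.\tag{5}$$

Next, recall that $|T_D^{(s)}|\le T_D^{(s)}(1)\le D^{2s}/(2s-1)!!$ on $[-1,1]$ [17]. Thus, at any point of $[-1,0]$, the $s$-th Taylor coefficient of $\Psi-2$ has modulus at most $(2D)^{2s}/(2s)!$. It follows that

$$|\Psi(\zeta)-2|\le\exp\Big(2D\sqrt{\operatorname{dist}(\zeta,[-1,0])}\Big).$$

Apply Cauchy's estimate on the circle of radius $e\sqrt{er/J}$ around $\bar z$. By (5) and $D\le J^{1/4}L^{3/4}$, the $r$-th correction in (1) has modulus at most

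$$\exp\big(-r+2D\sqrt{\bar z_+}+2e^{3/4}L^{3/4}r^{1/4}\big).$$

For $r=0$, this also bounds $|\Psi(\bar z)-2|$. The AM–GM inequality gives $L^{3/4}y^{1/4}\le\frac32L+\frac y{32}$. Using it with $y=r$ and $y=J\bar z_+^2$, the exponent is at most $-0.86r+9.4L+J\bar z_+^2/16$. Summing over $r$ gives $|U|\le2+2\exp(9.4L+J\bar z_+^2/16)$, which implies (4).

**The three properties.** If $\bar z\le\tau$, then (4) gives $|U|\le e^{20L}\le M$. This proves property 1.

Let $Y=J(\bar z-v)_+^2$. Since $\Pr(Y>y)\le e^{-y/2}$, we have $\mathbb Ee^{Y/4}\le2$. Moreover, $J\bar z_+^2\le2Jv_+^2+2Y$. For $v\le14\sqrt{L/J}$, inequality (4) therefore gives

$$\mathbb EU^2\le2\exp(22L+Jv_+^2/4)\le M.$$

Let $\alpha=\Pr(\bar z>\tau)$. For these $v$, Cauchy–Schwarz yields

$$\big|\mathbb E\phi-\Psi(v)-M\alpha\big|=\big|\mathbb E[U\mathbf 1\{\bar z>\tau\}]\big|\le\sqrt{M\alpha}.\tag{6}$$

If $v\le0$, then $\alpha\le e^{-J\tau^2/2}=1/M$. Property 2 follows from (3) and (6).

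Since $y-\sqrt y\ge-1/4$, inequality (6) also gives $\mathbb E\phi\ge\Psi(v)-1/4$. With (3), this proves property 3 for $v\le14\sqrt{L/J}$. For larger $v$, we have $1-\alpha\le e^{-2L}\le1/4$, so $\mathbb E\phi\ge M/2$. This suffices because $D\sqrt\tau\le\sqrt{12}\,L$. ∎

### A.2 Upper bound in Theorem 1 and proof of Corollary 1

We use only two facts. Given $X$, each $W_j^\pi$ has independent entries in $[-1,1]$ with mean $v_j^\pi(X)$. Also, some $\pi^\star\in\Pi$ has $v^{\pi^\star}\le0$ almost surely. Writing $V^\pi=(\max_jv_j^\pi)_+$, we show that

$$\mathbb E\,PV^{\widehat\pi}\lesssim\mathcal E(N,J,K).\tag{7}$$

Since $f_\pi\in[0,1]$, we have $Pe^{-f_\pi}\le1-Pf_\pi/2$. Hence $\mathbb E\exp\{n(\frac12Pf_\pi-P_nf_\pi)\}\le1$. Summing over $\Pi$ and applying Jensen's inequality gives

$$\mathbb E\max_\pi\big(\tfrac12Pf_\pi-P_nf_\pi\big)\le1/N.\tag{8}$$

Jensen's inequality also gives $\mathbb E[f_\pi\mid X]\ge(V^\pi-\tau)_+$.

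**Case $L<h$.** If $J<h$, then $\mathcal E=1$ and there is nothing to prove. Otherwise, $\log(KN)<145h$. Since $\tau=0$, empirical optimality and (8) give

$$\mathbb E\,PV^{\widehat\pi}\le2Pf_{\pi^\star}+\frac2N\le2\sqrt{\frac{2\log(K+1)}J}+\frac2N.$$

This implies (7).

**Case $L\ge h$.** Here $L\ge1$ and $1\le D\le J$. For $s\ge0$,

$$s^2\le4h^2+4e^s/K,\tag{9}$$

because $s>2h$ implies $e^s/K\ge e^{s/2}\ge s^2/4$. Take $s=D\sqrt{\min\{V^\pi,\tau\}}$. Property 3 gives $\mathbb E[g_\pi\mid X]\ge e^s/(2K)$. Splitting $V^\pi=\min\{V^\pi,\tau\}+(V^\pi-\tau)_+$, we obtain

$$PV^\pi\le4h^2D^{-2}+8\big(\tfrac12Pf_\pi+D^{-2}Pg_\pi\big).\tag{10}$$

At $\pi^\star$, property 2 gives $Pg_{\pi^\star}\le5$. Since $K\le e^L$, we also have

$$Pf_{\pi^\star}\le K\int_\tau^\infty e^{-Ju^2/2}\,du\le\frac{Ke^{-72L}}{J\tau}\le\frac1{\sqrt JL^{3/2}}\le D^{-2}.$$

Because $M^2\le N$, property 1 gives $\mathbb E\max_\pi(Pg_\pi-P_ng_\pi)\le M\sqrt{2/N}\le2$. We combine these bounds with (8), (10), and $P_n\ell_{\widehat\pi}\le P_n\ell_{\pi^\star}$:

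$$\mathbb E\,PV^{\widehat\pi}\le(4h^2+64)D^{-2}+8/N.$$

Finally, $D^2\ge\sqrt JL^{3/2}/4$, and either $L=J$ or $\log(KN)\le145L$. This proves (7). ∎

**Proof of Corollary 1.** Let $c_j(p)=\langle\nabla\Omega(p),p\rangle-\partial_j\Omega(p)$. Convexity gives $G_\Omega(p;A)\le\max_j\{(Ap)_j+c_j(p)\}$. At a regularized equilibrium, this maximum is nonpositive by first-order optimality. Redefine

$$W_{jt}^\pi=\frac{\underline e}6\big\{(\Gamma_t\pi(X))_j+c_j(\pi(X))-b\big\}\in[-1,1].$$

The conditional bias of $\Gamma_{t,jk}$ is $(\widehat\mu_{jk}-A_{jk})(1-e_{jk}/\widehat e_{jk})$. Hence $v^{\pi^\star}\le0$ and $G_\Omega(\pi(X);A(X))\le6V^\pi/\underline e+2b$. Now apply (7). ∎

### A.3 A reduction for lower bounds

For $s\in\{0,1\}$, let $\Lambda_s$ be a prior on populations, and let $G_s(p)=\mathbb E_{\Lambda_s}G(p;A)$. Let $Q_s^x$ be the law of the feedback at context $x$ when all $J$ judges come from one population drawn from $\Lambda_s$.

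**Lemma 1.** *Let $p_s$ minimize $G_s$, and let $\rho\in(0,1]$. Suppose that*

$$\sum_{s=0,1}\{G_s(p)-G_s(p_s)\}\ge\Delta\ \text{ for all }p,\qquad\sup_x\operatorname{TV}(Q^x_0,Q^x_1)\le\frac1{2\rho N}.$$

*Then $R_n^{\rm ag}\ge\rho\Delta/4$. If $G_0(p_0)=G_1(p_1)=0$, then also $R_n\ge\rho\Delta/4$.*

*Proof.* We use Assouad's method. Let $X$ be uniform, and split $[0,\rho)$ into $d$ equal blocks. For $\omega\in\{0,1\}^d$, let $\pi_\omega$ play $p_{\omega_i}$ on block $i$. On $[\rho,1]$, all voters share one ranking and all policies play its top agent. Let $\Pi=\{\pi_\omega\}$.

Draw $\omega$ uniformly and split each block into $T$ equal cells. Give each cell of block $i$ an independent population from $\Lambda_{\omega_i}$. If both $G_s(p_s)$ vanish, this instance is almost surely realizable.

Two of the $n$ training contexts and the test context share a cell with probability at most $(n+1)^2/T$. Letting $T\to\infty$, we may thus compute the average of $\operatorname{Expl}(\widehat\pi)-\operatorname{Expl}(\pi_\omega)$ as if each of these contexts received a fresh population.

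In that experiment, the excess at a test point $x$ in block $i$ is $G_{\omega_i}(\widehat\pi(x))-G_{\omega_i}(p_{\omega_i})\ge0$. Flipping $\omega_i$ changes the law of the data by at most $n(\rho/d)/(2\rho N)=1/2$ in total variation. Averaged over $\omega_i$, the excess is therefore at least $\frac12\Delta(1-\frac12)$. The excess on $[\rho,1]$ is nonnegative. Integrating over $x$ finishes the proof. ∎

### A.4 Lower bound in Theorem 1

Every design can be simulated from the complete design, so we treat only the latter.

**The term $1/N$.** Let $\Lambda_0$ and $\Lambda_1$ be point masses on unanimous populations with different top agents. Lemma 1 applies with $\Delta=1$ and $\rho=1/(2N)$. Thus $R_n\ge1/(8N)$.

**Moment matching.** Fix $w\in(0,1]$ and an integer $D\ge h$. Let $x_i=\cos(i\pi/D)$ for $0\le i\le D$, and let $y=1+h^2/(2D^2)$. Lagrange interpolation gives weights $\lambda_i$ such that $q(y)=\sum_i\lambda_iq(x_i)$ for all polynomials $q$ of degree at most $D$. Since $y>1$, the sign of $\lambda_i$ is $(-1)^i$. Taking $q=1$ and $q=T_D$ gives $\sum\lambda_i=1$ and $\sum|\lambda_i|=T_D(y)$. Hence the measures

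$$\sum_{i\text{ even}}\lambda_i\delta_{x_i}\qquad\text{and}\qquad\delta_y+\sum_{i\text{ odd}}|\lambda_i|\delta_{x_i}$$

have equal moments up to degree $D$. Because $y\le\cosh(h/D)$, their common mass is $(1+T_D(y))/2\le(1+\cosh h)/2\le K/2$.

Normalize them and apply $x\mapsto w(x-1)/2$. We obtain laws $\nu_0$ on $[-w,0]$ and $\nu_1$ on $[-w,w]$ with equal first $D$ moments, and

$$\nu_1(\{\epsilon\})\ge2/K,\qquad\text{where }\epsilon=wh^2/(4D^2).$$

**Voters.** Form two families of agents. Family $s$ has a leader $a_s$ and $k=\lfloor K/2\rfloor-1\ge K/5$ variants. Any leftover agent is ranked last by everyone. Each variant $j$ has a parameter $\theta_j$, and leaders have parameter $0$.

A voter ranks one whole family above the other by a fair coin. Each variant $j$ independently receives a sign with mean $\theta_j$, which places it above or below its leader. Variants on the same side of a leader are ordered uniformly at random. Payoffs across families are then zero. Within family $s$, we have $A_{ja_s}=\theta_j$ and $A_{jl}=(\theta_j-\theta_l)/2$ for variants $j,l$.

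Under $\Lambda_s$, draw the parameters independently, from $\nu_0$ in family $s$ and from $\nu_1$ in the other family. Then $G_s(a_s)=0$.

**Separation.** Under $\Lambda_s$, let $j^\star$ be the member of family $1-s$ with the largest parameter $\theta^\star\ge0$. Then

$$\mathbb E\theta^\star\ge\epsilon\big(1-(1-2/K)^k\big)\ge\epsilon/4.$$

For each $l$ in that family, $A_{j^\star l}\ge(\theta^\star-\theta_l)/2$. Also, $\mathbb E\theta_l\le0$ because the first moments match. Thus $\mathbb EA_{j^\star l}\ge\epsilon/8$ for every $l$ outside family $s$, while $A_{j^\star l}=0$ inside it. So $G_s(p)$ is at least $\epsilon/8$ times the mass of $p$ outside family $s$. We may take $\Delta=\epsilon/8$.

**Indistinguishability.** The rankings are a randomized function of the signs that does not depend on $s$. Relative to the uniform law, the $J$ signs $\xi_t$ of one variant have density

$$\prod_t(1+\theta\xi_t)=\sum_I\theta^{|I|}\prod_{t\in I}\xi_t.$$

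Moment matching, Cauchy–Schwarz, and Parseval's identity give, after summing over the variants,

$$\operatorname{TV}(Q_0,Q_1)\le K\Big(\sum_{r>D}\binom Jrw^{2r}\Big)^{1/2}.\tag{11}$$

**The term $h^2/J^2$.** Take $w=1$ and $D=\max\{J,\lceil h\rceil\}$. Then (11) vanishes. Lemma 1 with $\rho=1$ gives $R_n\ge\epsilon/32\gtrsim\min\{1,h^2/J^2\}$.

**The last term.** If $J\le\log(KN)$, it is at most $h^2/J^2$. Otherwise, take $D=\lceil\log(4KN)\rceil\le3\log(KN)$ and $w=\sqrt{D/(e^3J)}\le1$. For $r>D$,

$$\binom Jrw^{2r}\le(eJw^2/r)^r\le e^{-2r}.$$

Hence (11) is at most $Ke^{-D}\le1/(4N)$. Lemma 1 gives $R_n\ge\epsilon/32\gtrsim h^2/(\sqrt J\log^{3/2}(KN))$. ∎

**Proof of Remark 1.** Under $\Lambda_s$, replace a fraction $\gamma=\min\{1/(8NJ),\epsilon/64\}$ of each population by voters who rank $a_s$ first. Then $a_s$ beats every other agent by at least $\gamma$. The total variation rises by at most $2J\gamma\le1/(4N)$, and $\Delta$ falls by at most $4\gamma\le\epsilon/16$. So Lemma 1 still applies. The unanimous populations need no change.

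For $\kappa\le\gamma$, the first-order condition in Appendix A.2 shows that $a_s$ is also the regularized equilibrium. Since $G_\Omega\ge G-\kappa/2$, the bound carries over for small $\kappa$. ∎

### A.5 Proof of Theorem 2

**Part 1.** The lower bound follows from Theorem 1. For the upper bound, take $D=J$ and minimize the sample average of $g_\pi=K^{-1}\sum_jU(W_j^\pi)$. This loss is bounded in terms of $J$ and $\underline e$. By unbiasedness and (3), the minimizer satisfies $\mathbb E\,Pg_{\widehat\pi}\le3+o(1)$, uniformly over classes and instances. Applying (3) and (9) with $s=J\sqrt{V^\pi}$ gives

$$\operatorname{Expl}(\pi)\le(4h^2+8Pg_\pi)/J^2,$$

which proves the claim.

For part 2, let $F_k(v)=\max\{0,v_1,\dots,v_k\}$. Let $\eta(k,J)$ be the best uniform error in approximating $F_k$ on $[-1,1]^k$ by a polynomial of total degree at most $J$.

**Lemma 2.** *For all $k,J\ge1$, we have $\eta(k,J)\asymp\min\{1,\sqrt k/J\}$.*

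*Proof.* **Lower bound.** Let $\widetilde\deg(f)$ be the least degree of a polynomial within $1/3$ of a Boolean function $f$. Theorem 1 of [15] states that $\widetilde\deg(\mathrm{OR}_k\circ f)\gtrsim\sqrt k\,\widetilde\deg(f)$. By [19], majority on $t$ bits has $\widetilde\deg(\mathrm{MAJ}_t)\gtrsim t$. Thus $\widetilde\deg(\mathrm{OR}_k\circ\mathrm{MAJ}_t)\ge c\sqrt k\,t$ for a universal $c>0$.

Let $t$ be the least odd integer with $c\sqrt k\,t>J$. For $y\in\{\pm1\}^{k\times t}$, set $v_j=\frac1{2t}\sum_iy_{ji}$. Then

$$(\mathrm{OR}_k\circ\mathrm{MAJ}_t)(y)=2t\big\{F_k(v)-F_k\big(v-\tfrac1{2t}\mathbf 1\big)\big\}.$$

Substituting the best approximation of $F_k$ gives a polynomial of degree at most $J$ with error at most $4t\,\eta(k,J)$. Hence $\eta(k,J)>1/(12t)\gtrsim\min\{1,\sqrt k/J\}$.

**A threshold test.** Call a polynomial a *coin* if it takes values in $[0,1]$ on the cube. Suppose a coin is at most $\alpha$ on one set and at least $\beta$ on another, for constants $\alpha<\beta$. Composing it with a binomial tail probability improves these bounds to $\delta$ and $1-\delta$. This multiplies the degree by $O(\log(1/\delta))$.

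Fix $u\ge0$ and $\gamma\in(0,1]$, and put $\delta_r=2^{-r}/100$. By Jackson's theorem, a $(1/\gamma)$-Lipschitz function on $[-1,1]$ is within $1/6$ of a polynomial of degree $O(1/\gamma)$. Apply this to a ramp from $1/6$ to $5/6$ and amplify. We get univariate coins $q_r$ of degree $O((r+1)/\gamma)$, with $q_r\le\delta_r$ up to $u$ and $q_r\ge1-\delta_r$ from $u+\gamma$ on.

The following recursion is a polynomial form of the search algorithm in [14]. With $s_r=\sum_jw_{r,j}$, let

$$w_{0,j}=q_0(v_j)/k,\qquad w_{r+1,j}=w_{r,j}\,(3-4s_r)^2\,q_{r+1}(v_j).$$

Since $s(3-4s)^2\in[0,1]$ for $s\in[0,1]$, induction gives $0\le s_r\le\max_jq_r(v_j)$. Each step triples the degree and adds $O((r+1)/\gamma)$, so $\deg s_r=O(3^r/\gamma)$.

Let $R=\lceil\log_9k\rceil$. If $F_k(v)\le u$, then $\sum_{r\le R}s_r\le1/50$. If some $v_j\ge u+\gamma$, then $\sum_{r\le R}s_r\ge1/5$, since otherwise

$$s_R\ge w_{R,j}\ge\frac{9^R}k\prod_{r<R}\big(1-\tfrac43s_r\big)^2\prod_{r\le R}(1-\delta_r)\ge1-\tfrac8{15}-\tfrac1{50}>\tfrac15.$$

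So the coin $1-\prod_{r\le R}(1-s_r)$ is at most $1/50$ in the first case and at least $1-e^{-1/5}$ in the second. After amplification, it distinguishes $F_k\le u$ from $F_k\ge u+\gamma$ with error $\delta$ and degree $O(\sqrt k\,\gamma^{-1}\log(1/\delta))$.

**Upper bound.** Start from $I_0=[0,1]$. At step $i=0,\dots,T-1$, toss the coin that distinguishes the lower third of $I_i$ from its upper third, with error $3^{-(T-i)}$. Discard the rejected third to get $I_{i+1}$. The expected midpoint of $I_T$ is a polynomial in $v$ of degree at most a constant times

$$\sqrt k\sum_{i<T}(3/2)^i(T-i)\lesssim\sqrt k\,(3/2)^T.$$

The value $F_k(v)$ is discarded at step $i$ with probability at most $3^{-(T-i)}$, and the error is then at most $(2/3)^i$. The approximation error is thus at most

$$(2/3)^T+\sum_{i<T}3^{-(T-i)}(2/3)^i\le2(2/3)^T.$$

Take the largest $T$ allowed by degree $J$, or the zero polynomial if there is none. ∎

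**Part 2, upper bound.** We have $G(p;A)=F_K(Ap)$. In the best degree-$J$ approximation of $F_K$, replace each monomial $v_{j_1}\cdots v_{j_r}$ by $W^\pi_{j_11}\cdots W^\pi_{j_rr}$. Judges are conditionally independent, so the resulting bounded loss has mean within $\eta(K,J)$ of $\operatorname{Expl}(\pi)$. Its empirical minimizer has excess exploitability at most $2\eta(K,J)+o(1)$.

**Part 2, lower bound.** Let $k=\lfloor(K-2)/3\rfloor-1\ge K/10$ and $\eta=\eta(k,J)$. By the Hahn–Banach and Riesz theorems, some signed measure of norm one annihilates polynomials of degree at most $J$ and integrates $F_k$ to $\eta$. Doubling its negative and positive parts gives laws $\mu_0,\mu_1$ on $[-1,1]^k$. They have equal moments up to total degree $J$, and

$$\mathbb E_{\mu_0}F_k=c-\eta,\qquad\mathbb E_{\mu_1}F_k=c+\eta\qquad\text{for some }c\in[0,1].$$

Take agents $a,b$ and three groups of challengers, each with labels $0,\dots,k$. Leftover agents are always ranked below these. Under $\Lambda_s$, choose one group uniformly to be *favored*, independently draw $\theta\sim\mu_s$, and set $\theta_0=0$. There are three types of voters, and all unspecified orders are uniformly random.

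- With probability $9/10$, favored challengers get sign $+$, other challengers get sign $-$, and $a,b$ get independent fair signs. Agents are ranked by sign.
- With probability $1/20$, each challenger with label $j$ is independently placed above $a$ with probability $(1+\theta_j)/2$, and below $a$ otherwise. A fair coin puts $b$ above or below all of them.
- With probability $1/20$, we use the previous rule with $a,b$ exchanged and every $\theta_j$, including $\theta_0$, replaced by $c$.

Given the favored group, every entry of $A$ is affine in $\theta$. The probability of any outcome of $J$ pairwise comparisons is therefore a polynomial of degree at most $J$ in $\theta$. Hence $Q_0^x=Q_1^x$.

Let $j^\star$ be the favored challenger with the largest $\theta_j$. It is a best response to both $a$ and $b$, with

$$A_{j^\star a}=\frac{9+F_k(\theta)}{20},\qquad A_{j^\star b}=\frac{9+c}{20}.$$

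A fixed challenger $l$ is unfavored with probability $2/3$. Thus $\mathbb EA_{j^\star l}\ge\frac23\cdot\frac9{10}-\frac1{10}=\frac12\ge\frac{9+c}{20}$. The same bound holds for leftover agents. For every lottery $p$, it follows that

$$G_0(p)\ge\frac{9+c-\eta p_a}{20},\qquad G_1(p)\ge\frac{9+c+\eta p_a}{20},$$

with equality at $p=a$ and $p=b$, respectively. So $a$ minimizes $G_0$ and $b$ minimizes $G_1$. Lemma 1 applies with $\rho=1$ and $\Delta=\eta/20$, and Lemma 2 completes the proof. ∎

### A.6 Proof of Theorem 3

**Finiteness of $\chi$.** By Tucker's theorem [20], every skew-symmetric $A$ has an equilibrium $p^\star$ with $p^\star-Ap^\star>0$ entrywise. Suppose the equilibrium is unique, and let $S$ be its support. Then $Ap^\star$ is zero on $S$ and negative off $S$. If $p\in\Delta_K$ has $(Ap)_S=0$, then $(1-t)p^\star+tp$ is an equilibrium for small $t>0$, so $p=p^\star$.

By Hoffman's bound [21], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Hence $\|p-p^\star\|_1\le C_A\|(Ap)_S\|_2$ on $\Delta_K$, and $\chi(A)<\infty$.

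**Part 1.** The objective in (2) is bounded by $2\underline e^{-2}$ and has mean

$$H(\pi,q)=\mathbb E\sum_jq_j(X)\big\{v_j^\pi(X)+v_j^\pi(X)^2\big\}.$$

Since $v_j^{\pi^\star}\in[-1,0]$, we have $H(\pi^\star,q)\le0$ for every $q$. Uniform convergence over $\Pi\times\Pi$ then gives $\mathbb EH(\widetilde\pi,\pi^\star)\lesssim\underline e^{-2}N^{-1/2}$.

Moreover, $\pi^{\star\top}A\pi=-\pi^\top A\pi^\star\ge0$. Thus $H(\pi,\pi^\star)\ge\mathbb E\sum_j\pi_j^\star(v_j^\pi)^2$ for every $\pi$. By Cauchy–Schwarz,

$$\mathbb E\|\widetilde\pi(X)-\pi^\star(X)\|_1\le\big\{\bar\chi\,\mathbb EH(\widetilde\pi,\pi^\star)\big\}^{1/2}.$$

The claim follows because $G(p;A)\le\|p-p^\star\|_1$.

**Part 2.** Rank agents $4,\dots,K$ last. For each cyclic shift $(j,k,l)$ of $(1,2,3)$, define the function $\psi_l=Z_{jk}\mathbf 1\{j,k\text{ adjacent}\}$ on the six rankings of the first three agents. For a lottery $p$ with support $\{1,2,3\}$, consider the two populations with mass functions

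$$\tfrac16\Big(1\pm\sum_lp_l\psi_l\Big).$$

Swapping adjacent $j,k$ negates $\psi_l$ and preserves the other two verdicts. Hence $A_{jk}=\pm\frac23p_l$. The kernel of this $3\times3$ block is spanned by $p$, so $p$ is an equilibrium. Any equilibrium $q$ satisfies $0\ge p^\top Aq=\sum_{j>3}q_j$. Thus $q$ is supported on $\{1,2,3\}$ and $(Aq)_j=0$ there, which forces $q=p$.

Fix two distinct lotteries of this kind. Let $\Lambda_s$ be uniform on the two populations built from the $s$-th lottery. Under either prior, a single judge ranks the first three agents uniformly, so $Q_0^x=Q_1^x$. The continuous function $G_0+G_1$ has no zero on $\Delta_K$, so its minimum $\Delta$ is positive. Apply Lemma 1 with $\rho=1$. Its instances use only four payoff matrices, each with finite $\chi$. ∎
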